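# Withdrawing Polar Exposure Can Accelerate Memorization

Claude

*Autonomous unpublished manuscript*

## Abstract

In continuous-time models of denoiser training, polar updates shorten the delay before memorization, and Wang et al. (2026) restore it by limiting cumulative polar exposure. We ask which property of a schedule drives memorization when steps have finite length and the population readout has full rank. The answer is the rate at which the polar step is withdrawn. Constant steps have infinite exposure, yet generically need $\Omega(n)$ updates to memorize $n$ examples, including in the infinite-width ReLU denoiser. In a model with two spectral bands, slowly decaying steps $a_k$ fit the empirical fluctuation at a speed of order $\sqrt{a_k(a_k-a_{k+1})}$ once they pass an explicit threshold. This law needs no alignment, and its constant is exactly $1/\sqrt2$ in a single channel. For fluctuation rank $1\ll r\ll\sqrt n$, shortening the steps can therefore cut the memorization time from $\Theta(n)$ to $\Theta(n/r)$. Adding a fixed-gain gradient branch to the same schedule restores $\Theta(n)$, however large the exposure.

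## 1 Introduction

Diffusion models learn population structure before they fit individual examples, and under gradient training the delay grows linearly with the dataset size $n$ (Bonnaire et al., 2025). Wang et al. (2026) showed that polar flow, an idealization of Muon (Jordan et al., 2024), compresses this delay to order $\sqrt{n/r}$, where $r$ is the rank of the empirical fluctuation. Their controller, Quality-Gated De-whitening (QGD), mixes a polar update of decreasing weight with a fixed-gain gradient update. A small enough total weight, or *exposure*, recovers the linear delay.

That analysis uses continuous time and assigns population and fluctuation to orthogonal output directions. The second assumption cannot hold when the population readout has full rank, as the optimal Gaussian denoiser does. In the simplest examples, removing either assumption alone leaves the clock unchanged. We remove both and ask whether exposure still determines how quickly a schedule memorizes.

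It does not. A finite polar step overshoots the population readout, so a large oscillating gradient persists in every output direction. Normalizing by this gradient keeps the fluctuation slow. When the step decays, one endpoint of the oscillation approaches the population readout. The normalization weakens there, and every second update tilts toward the fluctuation. The size of the tilt is set by the decay rate. A gradient branch recenters the oscillation and prevents the effect.

We establish three results:

- **Constant steps delay memorization.** Infinite exposure is compatible with a delay linear in $n$. For the ReLU denoiser, no assumption on the fluctuation spectrum is needed (Proposition 1).
- **Decay obeys a square-root law.** Our main result replaces the exposure $\sum a_k$ by $\sum\sqrt{a_k(a_k-a_{k+1})/2}$. The law holds up to constants for noncommuting targets and covariances, and exactly for a single channel (Proposition 2).
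- **The gradient branch removes the acceleration.** QGD retains a linear delay under slowly varying or blockwise schedules, with no bound on exposure (Proposition 3).

## 2 Related work

We take the denoising model, the memorization metric and the mixed update from Wang et al. (2026). Their flow statements remain valid under their assumptions. The separation between population and memorization eigenvalues comes from Bonnaire et al. (2025). Wu et al. (2025) show that large gradient steps prevent stable convergence to the empirical score.

The closest dynamical result is Theorem 3.1 of Arora et al. (2022): constant-step normalized gradient descent on a fixed quadratic generically approaches a two-cycle along the top eigenvector. That cycle may be asymmetric, which is the starting point of our mechanism. Cohen et al. (2025) explain how oscillations set an adaptive optimizer's effective step, and Islamov et al. (2026) document edge-of-stability behavior for spectral descent. Gonon et al. (2026) show that constant polar steps confine singular values to a lattice on the isotropic quadratic. Our estimates concern matrix iterations with changing steps and hold over horizons that grow with $n$.

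Geometric step decay is classical for subgradient methods (Goffin, 1977). Ma et al. (2026) use it to obtain condition-number-free rates for Muon on problems that reduce to scalar recursions. In the river-valley picture, decay mainly removes transverse oscillation (Wen et al., 2024), and Shen et al. (2026) study Muon from this viewpoint. We find that decay also drives motion along the valley. We know of no earlier form of the square-root law. Our monotone matrix is a matrix analogue of the two-step energies used to prove period-two behavior in threshold networks (Goles and Olivos, 1980).

## 3 Finite steps change the polar clock

**Iteration and Clocks.** A readout $W$ has $d$ rows and empirical loss $\|W-W_{\rm emp}\|_{K_n}^2+\mathrm{const}$, where $\langle M,M'\rangle_{K_n}=\operatorname{tr}(MK_nM'^\top)$. Write $W_{\rm emp}=W_{\rm pop}+\Delta$ and define:

$$
\mathrm{mem}(k)=\frac{\langle W_k-W_{\rm pop},\Delta\rangle_{K_n}}{\|\Delta\|_{K_n}^2}.
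$$

For fixed $\theta\in(0,1)$, let $\tau_\theta$ be the first step with $\mathrm{mem}(k)\ge\theta$, and let $\tau_{\rm mem}=\tau_{1/2}$. Starting from $W_0=0$, we take one update per unit time of the QGD flow:

$$
W_{k+1}=W_k-a_kU_k-b_kG_k,\qquad a_k=\eta\alpha_k,\quad b_k=\gamma(1-\alpha_k). \tag{1}
$$

Here $G_k=(W_k-W_{\rm emp})K_n$, $H_k=(G_kG_k^\top)^{1/2}$, and $U_k=H_k^+G_k$ is the compact polar factor. The weight $\alpha_k$ equals one before a gate $k_s$, equals $\bar\alpha\in(0,1]$ at the gate, and is nonincreasing. The exposure is $\sum_{k\ge k_s}\alpha_k$. The quantities $d,\eta,\gamma,k_s,\bar\alpha$ do not depend on $n$. Unmarked matrix norms are operator norms, and $|M|=(M^\top M)^{1/2}$.

**Population Structure.** The covariance $K_n$ is close to a fixed bounded operator $K$ on a Hilbert feature space. We assume that the rows of $W_{\rm pop}$ span a $d$-dimensional invariant subspace of $K$. On this subspace, $K$ is a matrix $K_1$ with eigenvalues $\lambda_1\ge\dots\ge\lambda_d>0$, and $W_{\rm pop}$ is an invertible matrix $S$. We take $0\le\gamma<1/\lambda_1$.

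The *population iteration* is (1) with $\Delta=0$, $K_n=K$, and $\alpha_k=\bar\alpha$ for all $k\ge k_s$:

$$
X_{k+1}=X_k(I-b_kK_1)-a_k\,\mathrm{polar}(X_kK_1),\qquad X_0=-S. \tag{2}
$$

We call $S$ *regular* if all these iterates are invertible. Almost every $S$ is regular (Lemma 2).

Suppose that $S$ is regular and $b_k\equiv0$, and put $\bar a=\eta\bar\alpha$. By the same lemma, $|X_kK_1|$ eventually alternates between two positive definite matrices $P$ and $\bar aK_1-P$. The asymmetry of this cycle is:

$$
a_\star=\big\|K_1^{-1/2}(2P-\bar aK_1)K_1^{-1/2}\big\|<\bar a.
$$

It is positive for almost every $S$. For $d=1$, it is the difference between the two overshoots.

**Two Spectral Bands.** The *two-band model* is:

$$
K_n=\operatorname{diag}(K_1,K_2),\qquad W_{\rm pop}=[S,0],\qquad \Delta=[0,D],\qquad K=\operatorname{diag}(K_1,0).
$$

For fixed $0<c_-\le c_+$, the eigenvalues of $K_2$ lie in $[c_-/n,c_+/n]$, and the $d$ singular values of $D$ lie in $[c_-s,c_+s]$. The amplitude $s$, the matrices $D,K_2$ and their size may depend on $n$. No relation between singular vectors and eigenvectors is assumed.

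**Proposition 1 (Infinite exposure with a linear delay).** *Let $\alpha_k\equiv1$, let $S$ be regular, and set $\Xi=\Delta K_n$. There are $\varepsilon,c,C>0$, depending only on $K,S,\eta$, with the following property. If $\|K_n-K\|\le\varepsilon$ and $\|\Xi\|_F\le\varepsilon$, then for all $k\le c\|\Xi\|_F^{-2}$:*

$$
cI\preceq H_k\preceq CI,\qquad |\mathrm{mem}(k)|\le C\sqrt{k+1}\;\frac{\|\Xi\|_F}{\|\Delta\|_{K_n}^2}. \tag{3}
$$

*In particular:*

*(a) In the two-band model with $s=o(\sqrt n)$, $\tau_\theta=\Theta(n)$.*

*(b) Let $d\ge2$, $x\sim\mathcal N(0,\Sigma)$ with eigenvalues $\Sigma_i>0$, and $y=x+\sigma\zeta$ with $\sigma>0$ and independent $\zeta\sim\mathcal N(0,I)$. Use $n$ independent examples, a fixed number of noise draws per example, and the features $\phi(y)=\mathrm{ReLU}(\omega^\top y)\in L^2(\omega\sim\mathcal N(0,I/d))$. Suppose no number $2\sqrt d\,\Sigma_i/(\Sigma_i+\sigma^2)$ is an integer multiple of $\eta$. Then for each $p<1$ there is $c_p>0$ such that $\Pr\{\tau_{\rm mem}\ge c_pn\}\ge p$ for all large $n$.*

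The proof shows that the readout norm grows at most like $\sqrt k$, although every update has fixed length (Appendix B).

## 4 Decay-driven memorization and its control

### 4.1 The square-root law

We first withdraw the polar step without adding a gradient branch. Fix $f\in C^2[0,\infty)$ with $f(0)=\bar\alpha$, $f>0$ and $f'<0$. For fixed $\beta>0$, set:

$$
\alpha_k=f\big((k-k_s)/T\big)\quad(k\ge k_s),\qquad T=\beta s^2. \tag{4}
$$

Let $t_\star=\inf\{t:\eta f(t)\le a_\star\}$ be the time at which the step falls to the cycle's asymmetry. Put $\mathcal I(t)=0$ for $t\le t_\star$. For $t>t_\star$, define:

$$
\mathcal I(t)=\lim_{n\to\infty}\frac1s\sum_{t_\star T\le k\le tT}\sqrt{\frac{a_k(a_k-a_{k+1})}{2}}
=\eta\sqrt{\frac\beta2}\int_{t_\star}^{t}\sqrt{-f(u)f'(u)}\,du.
$$

**Proposition 2 (Square-root law).** *In the two-band model, let $n^{1/4}\ll s\ll n^{1/2}$, let $\gamma=0$, let $S$ be regular, and use schedule (4). There are $c_0,c,C>0$, depending only on $K_1$ and $c_\pm$, such that for every fixed $t$ with $\mathcal I(t)\le c_0$:*

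$$
c\,\mathcal I(t)-o(1)\le\mathrm{mem}(\lfloor tT\rfloor)\le C\,\mathcal I(t)+o(1).
$$

*For a single channel, meaning $d=1$, scalar $K_2$ and $D=s$, we have $\mathrm{mem}(\lfloor tT\rfloor)\to\mathcal I(t)$ whenever $\mathcal I(t)<1$.*

The proof is in Appendix C. The following balance explains the constant. A step of length $a$ tilted by an angle $\epsilon$ advances the fluctuation by about $a\epsilon$ and shortens the population overshoot by about $a\epsilon^2/2$. The return step is shorter by $\delta=a_k-a_{k+1}$. The near endpoint stays in place when $a\epsilon^2/2=\delta$. Each pair of steps then advances the fluctuation by $\sqrt{2a\delta}$, whatever its curvature.

**Matched Exposure.** Cauchy–Schwarz gives:

$$
\int_{t_\star}^t\sqrt{-ff'}\le\Big(\big(f(t_\star)-f(t)\big)\int_{t_\star}^tf\Big)^{1/2},
$$

with equality exactly when $f$ is exponential on $[t_\star,t]$. Thus, at equal exposure and equal total decrease after $t_\star$, exponential decay memorizes the most in a single channel.

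### 4.2 The fixed-gain branch

We now restore the gradient term. Call a schedule *admissible* if $\bar\alpha<1$ and one of the following holds:

- **(S)** It is slowly varying: $\inf_{k\ge k_s}\alpha_{k+1}/\alpha_k\to1$ as $n\to\infty$.
- **(B)** From $k_s$ on, it is constant on blocks of at least $h_0$ steps. Between blocks, it falls by at most one half or is set to zero.

The schedule may depend on $n$ and on the trajectory. Class (B) contains positive floors and the QGD envelope $e^{-(j+1)h/T}$ with $h\ge h_0$ and fixed $h/T\le\log2$.

**Proposition 3 (Fixed gain restores the delay at any exposure).** *In the two-band model, let $s=O(\sqrt n)$, $\gamma>0$ and $\bar\alpha<1$, and let $S$ be regular. There are $h_0$ and $C$ such that, for large $n$, admissible schedules satisfy:*

$$
|\mathrm{mem}(k)|\le Ck/n\quad\text{for all }k,\qquad \tau_\theta=\Theta(n).
$$

The gradient branch contracts the population error toward a symmetric cycle (Appendix D). On that cycle the effective gain $a_kH_k^{-1}+b_kI$ has eigenvalues $2/\lambda_i$, which do not depend on the polar weight.

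### 4.3 Five clocks on one target

Let $1\ll r\ll\sqrt n$ and take $r$ copies of a single channel:

$$
K_n=\operatorname{diag}(I_r,n^{-1}I_r),\qquad W_{\rm pop}=[wI_r,0],\qquad \Delta=[0,\sqrt{n/r}\,I_r].
$$

As in the diagnostic family of Wang et al. (2026), $\|\Delta\|_F^2=n$ and $\|\Delta\|_{K_n}^2=1$. The polar factor acts on each copy separately, so our propositions apply with $s=\sqrt{n/r}$.

Choose $f(t)=\bar\alpha e^{-t}$ with $\bar\alpha<1$, so that $\mathcal I(t)=\sqrt{\beta/2}\,(a_\star-\bar ae^{-t})_+$. For almost every $w>0$ and every $\beta>1/(2a_\star^2)$, decay without a gradient branch gives:

$$
\tau_{\rm mem}\sim\frac{\beta n}{r}\,\log\frac{\bar a}{a_\star-(2\beta)^{-1/2}}.
$$

**Table 1: Memorization times on a common target.** The third and fourth rows use identical polar weights.

| Method | Exposure | $\tau_{\rm mem}$ |
|---|---|---|
| Polar flow | $\infty$ | $\Theta(\sqrt{n/r})$ |
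| Constant polar steps | $\infty$ | $\Theta(n)$ |
| Decaying polar steps, $\gamma=0$ | $\Theta(n/r)$ | $\Theta(n/r)$ |
| Decaying polar steps, $\gamma>0$ | $\Theta(n/r)$ | $\Theta(n)$ |
| Hard switch to gradient steps | $0$ | $\Theta(n)$ |

For the first row, each copy moves at speed $\eta$ with both coordinates monotone, so its time lies between $s/(2\eta)$ and $(s/2+w)/\eta$. The last row is gradient descent at rate $\gamma/n$. The middle rows are Propositions 1–3.

## 5 Discussion and conclusion

With finite steps and a full-rank population readout, memorization time is not monotone in exposure. Shortening the polar steps can accelerate memorization by a factor of order $r$, and adding gradient steps can undo that acceleration. This gives QGD's fixed-gain branch a role that the aligned flow does not reveal: it keeps the population oscillation centered while the polar step is withdrawn.

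**Limitations.** We analyze exact polar factors with full gradients and no momentum, and we report no experiments. Propositions 2 and 3 assume exactly $d$ order-one eigenvalues and no intermediate band, so only Proposition 1 is proved for the ReLU denoiser. For general matrices, the square-root law is established up to a fixed positive memorized fraction. Its exact form requires a single channel or copies of one. The constants in Propositions 1 and 3 depend on $\eta$ and $S$. Feedback that cuts the polar weight by more than half without setting it to zero is not covered.

## References

- S. Arora, Z. Li, A. Panigrahi. Understanding gradient descent on edge of stability in deep learning. arXiv:2205.09745, 2022.
- T. Bonnaire, R. Urfin, G. Biroli, M. Mézard. Why diffusion models don't memorize: the role of implicit dynamical regularization in training. NeurIPS, 2025.
- J. Cohen, A. Damian, A. Talwalkar, J. Z. Kolter, J. D. Lee. Understanding optimization in deep learning with central flows. ICLR, 2025.
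- J.-L. Goffin. On convergence rates of subgradient optimization methods. *Mathematical Programming* 13, 1977.
- E. Goles, J. Olivos. Periodic behaviour of generalized threshold functions. *Discrete Mathematics* 30, 1980.
- A. Gonon, A.-A. Muşat, N. Boumal. Insights on Muon from simple quadratics. arXiv:2602.11948, 2026.
- R. Horn, C. Johnson. *Matrix Analysis*, 2nd ed. Cambridge University Press, 2013.
- R. Islamov, M. Crawshaw, J. Cohen, R. Gower. Non-Euclidean gradient descent operates at the edge of stability. arXiv:2603.05002, 2026.
- K. Jordan et al. Muon: an optimizer for hidden layers in neural networks. Blog post, 2024.
- J. Ma, Y. Huang, Y. Chi, Y. Chen. Preconditioning benefits of spectral orthogonalization in Muon. arXiv:2601.13474, 2026.
- T. Shen, R. Shi, J. Yang, J. Ma, J. Teng, Z. Ma. Towards understanding the power and limits of the Muon optimizer: a river-valley perspective. arXiv:2606.21514, 2026.
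- X. Wang, H. Wang, W. Cai. Controlling polar exposure to delay memorization in diffusion models. arXiv:2610.02780, 2026.
- K. Wen, Z. Li, J. Wang, D. Hall, P. Liang, T. Ma. Understanding warmup-stable-decay learning rates: a river valley loss landscape perspective. arXiv:2410.05192, 2024.
- Y.-H. Wu, P. Marion, G. Biau, C. Boyer. Taking a big step: large learning rates in denoising score matching prevent memorization. COLT, 2025.

# APPENDIX

## A A monotone matrix and the population cycle

**Lemma 1.** *Let $b_k\equiv0$. Set $\delta_k=a_k-a_{k+1}$, $R_k=U_kK_nU_k^\top$, and:*

$$
\Omega_k=H_k+H_{k+1}-a_kR_k,\qquad M_k=a_kH_k-(W_k-W_{\rm emp})K_n(W_k-W_{\rm emp})^\top.
$$

*Then $\Omega_k\succeq0$, $\|H_{k+1}\|\le\max\{\|H_k\|,a_k\|K_n\|\}$, and:*

$$
M_{k+1}-M_k=a_k\Omega_k-\delta_kH_{k+1}. \tag{5}
$$

*If $H_k$ and $H_{k+1}$ are invertible, then $H_{k+1}^{-1}\Omega_k=I+U_{k+1}U_k^\top$ and:*

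$$
\Omega_k=\int_0^\infty e^{-uH_{k+1}^{-1}}(U_k+U_{k+1})(U_k+U_{k+1})^\top e^{-uH_{k+1}^{-1}}\,du. \tag{6}
$$

**Proof.** We have $G_{k+1}=U_k(|G_k|-a_kK_n)$. The second factor is a difference of positive semidefinite operators, which gives the norm bound.

The matrix $G_{k+1}U_k^\top=H_k-a_kR_k$ is symmetric. Its square is $G_{k+1}U_k^\top U_kG_{k+1}^\top\preceq H_{k+1}^2$. The square root is operator monotone, so $|H_k-a_kR_k|\preceq H_{k+1}$ and $\Omega_k\succeq0$.

The quadratic term subtracted in $M_k$ changes by $-2a_kH_k+a_k^2R_k$ in one step, which gives (5).

Finally, $\Omega_k=H_{k+1}+G_{k+1}U_k^\top=H_{k+1}(I+U_{k+1}U_k^\top)$. In the invertible case this implies $H_{k+1}^{-1}\Omega_k+\Omega_kH_{k+1}^{-1}=(U_k+U_{k+1})(U_k+U_{k+1})^\top$. The unique solution of this Lyapunov equation is (6). ∎

**Lemma 2.** *Almost every $S$ is regular. If $S$ is regular and $b_k\equiv0$, the population iteration has a step $k_0\ge k_s$ with $M_{k_0}\succ0$ and $0\prec P\prec\bar aK_1$, where $P=|X_{k_0}K_1|$. From then on, $|X_kK_1|$ alternates between $P$ and $\bar aK_1-P$. For almost every $S$, $a_\star>0$.*

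**Proof.** Each step of (2) is a real-analytic map on the invertible matrices. Its derivative at $uX$ tends to the invertible map $Z\mapsto Z(I-b_kK_1)$ as $u\to\infty$. Its Jacobian determinant is therefore not identically zero on either connected component, and so it vanishes only on a null set. Preimages of null sets are consequently null. Hence almost every orbit avoids both the singular matrices and the null set $\{X:|XK_1|=\bar aK_1/2\}$. This proves the two almost-everywhere claims once the cycle is established.

Now let $b_k\equiv0$ and $k\ge k_s$. Each $U_k$ is orthogonal, so $R_k$ has the spectrum of $K_1$. With $Z_k=R_k^{-1/2}H_kR_k^{-1/2}\succ0$:

$$
M_k=R_k^{1/2}(\bar aZ_k-Z_k^2)R_k^{1/2}\preceq\tfrac14\bar a^2\lambda_1I. \tag{7}
$$

By (5), $M_k$ is nondecreasing, so $\Omega_k\to0$. Each ordered eigenvalue of $M_k$ is also nondecreasing. Thus there is $c>0$ such that, for large $k$, every positive eigenvalue of $M_k$ is at least $c$.

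Congruence by $R_k^{1/2}$ multiplies each ordered eigenvalue by a number in $[\lambda_d,\lambda_1]$ (Ostrowski's theorem; Horn and Johnson, 2013, Theorem 4.5.9). Every eigenvalue $z$ of $Z_k$ therefore satisfies either $z\ge\bar a$ or $\bar az\ge z(\bar a-z)\ge c/\lambda_1$. Hence $H_k\succeq c'I$ for some $c'>0$ and all large $k$.

It follows that $\bar aR_k-H_k=H_{k+1}-\Omega_k\succ0$ for large $k$. This says that $|X_kK_1|\prec\bar aK_1$, and (7) gives $M_k\succ0$. The alternation follows from $X_{k+1}K_1=-U_k(\bar aK_1-|X_kK_1|)$. ∎

## B Constant steps

**Proof of Proposition 1.** Write $E_k=W_k-W_{\rm pop}$, so that $G_k=E_kK_n-\Xi$. By (5), the following matrix is nondecreasing in $k$:

$$
M_k+\Delta K_n\Delta^\top=\eta H_k-E_kK_nE_k^\top+E_k\Xi^\top+\Xi E_k^\top.
$$

The update is continuous in $(E_k,K_n,\Xi)$ wherever $G_k$ has rank $d$. For small $\varepsilon$, the first $k_0$ iterates are therefore close to those of the population iteration. By Lemma 2, $H_k$ is bounded below on these steps, and the displayed matrix is at least $2\kappa I$ at $k_0$ for a fixed $\kappa>0$.

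Let $k\ge k_0$ and suppose $\|E_k\|_F\|\Xi\|_F\le\kappa/2$. Monotonicity gives $\eta H_k\succeq\kappa I$. Since $\operatorname{tr}(H_k^{-1}E_kK_nE_k^\top)\ge0$:

$$
\|E_{k+1}\|_F^2\le\|E_k\|_F^2+2\eta\operatorname{tr}(H_k^{-1}\Xi E_k^\top)+\eta^2d\le\|E_k\|_F^2+\eta^2(d+1).
$$

By induction, the supposition and the bound $\|E_k\|_F^2\le C(k+1)$ hold for $k\le c\|\Xi\|_F^{-2}$. Lemma 1 bounds $H_k$ from above. Since $\mathrm{mem}(k)=\operatorname{tr}(E_k\Xi^\top)/\|\Delta\|_{K_n}^2$, this proves (3).

*Part (a).* Here $\|\Xi\|_F\asymp s/n$, so (3) holds over a horizon much longer than $n$. In an eigenbasis of $K_2$, the residual column with eigenvalue $\mu$ is multiplied by $I-\eta\mu H_k^{-1}$. It shrinks by a factor of at most $1-c/n$ and moves by at most $C/n$ times its norm. Cauchy–Schwarz gives $1-e^{-ck/n}\le\mathrm{mem}(k)\le Ck/n$.

*Part (b).* Work in an eigenbasis of $\Sigma$ and write $\phi(y)=\frac12\omega^\top y+\frac12|\omega^\top y|$. The functions $e_i=\sqrt d\,\omega_i$ are orthonormal. Parity in $\omega$ and in $y$ gives:

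$$
\langle e_i,\phi(y)\rangle=\frac{y_i}{2\sqrt d},\qquad Ke_i=\frac{\Sigma_i+\sigma^2}{4d}\,e_i,\qquad K=\mathbb E[\phi\otimes\phi].
$$

The conditional mean of $x_i$ is $\Sigma_iy_i/(\Sigma_i+\sigma^2)$. Hence $S$ is diagonal with entries $2\sqrt d\,\Sigma_i/(\Sigma_i+\sigma^2)$. Iteration (2) moves each entry by $\pm\eta$, so the hypothesis makes $S$ regular.

The law of large numbers gives $\|K_n-K\|\to0$ in probability. By the normal equations, $\Xi$ is the training average of $(x-W_{\rm pop}\phi)\otimes\phi$. It is an average of $n$ independent centered terms of finite variance, so $\mathbb E\|\Xi\|_F^2=O(1/n)$.

Almost surely, no two noisy inputs are parallel. Their features are then nonsmooth along different hyperplanes and are linearly independent. Thus $W_{\rm emp}$ interpolates, and $\|\Delta\|_{K_n}^2$ equals the training loss of $W_{\rm pop}$. This tends in probability to $\sum_i\Sigma_i\sigma^2/(\Sigma_i+\sigma^2)>0$. Markov's inequality and (3) finish the proof. ∎

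## C Decaying steps

**Proof of Proposition 2.** Fix $t$ and consider steps $k\le tT$. Set $g=s/n$ and $\ell=g\sqrt T$. The assumption on $s$ is equivalent to:

$$
T^{-1}\ll\ell\ll1.
$$

After the gate, $a_k\asymp1$, $\delta_k\asymp T^{-1}$ and $\delta_{k+1}-\delta_k=O(T^{-2})$. By Lemma 1, $H_k$ is bounded. The symbols $O$ and $o$ are uniform in $k$ and may depend on all fixed parameters. The constants $c,C$ depend only on $K_1$ and $c_\pm$.

Write $W_k-W_{\rm emp}=[X_k,Y_k]$, $B_k=Y_kK_2$ and $U_k=[U_k^{\rm p},V_k]$. Define the margin:

$$
N_k=a_kH_k-X_kK_1X_k^\top=M_k+Y_kK_2Y_k^\top,\qquad \nu_k=\lambda_{\min}(N_k).
$$

We work up to the first step with $\|Y_k-Y_0\|_F>c_-s/2$, and show below that this step is not reached. Until then, the singular values of $B_k$ lie in $[cg,Cg]$. The aim is to confine $\nu_k$ between constant multiples of:

$$
\nu_k^\circ=g\,a_k\sqrt{a_k/\delta_k}\asymp\ell.
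$$

This level changes by $O(\ell/T)=o(T^{-1})$ per step.

**Before the Threshold.** Take $k_0$ from Lemma 2. As $n\to\infty$, $X_{k_0}$ converges to the population iterate, so $\nu_{k_0}$ is bounded below by a positive constant.

Put $P_k=|X_kK_1|$ and $\Gamma_k=2P_k-a_kK_1$. While $P_k$ and $a_kK_1-P_k$ are bounded below by a fixed positive constant, $U_k^{\rm p}=\mathrm{polar}(X_kK_1)+O(g^2)$. Hence $P_{k+1}=a_kK_1-P_k+O(g^2)$, and:

$$
\Gamma_{k+1}=-\Gamma_k+\delta_kK_1+O(g^2),\qquad \Gamma_{k+2}=\Gamma_k+O(T^{-2}+g^2).
$$

Fix $t'\le t$ with $t'<t_\star$. Since $Tg^2=\ell^2\to0$, induction gives $\Gamma_k=(-1)^{k-k_0}(2P-\bar aK_1)+o(1)$ for $k_0\le k\le t'T$. Both $P_k$ and $a_kK_1-P_k$ are then at least $\frac12(a_k-a_\star-o(1))K_1$, which closes the induction.

On this interval $Y_k$ moves by $O(Tg)=o(s)$. On every second step we also have:

$$
\nu_k\le a_k\lambda_{\min}(H_k)\le\tfrac12a_k\lambda_1(a_k-a_\star)+o(1). \tag{8}
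$$

**Two-Step Estimates.** Suppose $k\ge k_0$ and $N_k\succeq\nu I$ for a level $\nu\asymp\ell$. Abbreviate $a=a_k$, $\delta=\delta_k$ and $\epsilon=ga/\nu\asymp T^{-1/2}$. We claim that, for $j\in\{k,k+1\}$:

$$
0\preceq\Omega_j\preceq Ca\epsilon^2I,\qquad (a\lambda_d-o(1))I\preceq H_j+H_{j+1}\preceq(a\lambda_1+o(1))I, \tag{9}
$$

$$
F_j:=V_j+V_{j+1}=aN_k^{-1}B_k+o(T^{-1/2}), \tag{10}
$$

$$
N_{k+2}=N_k+a(\Omega_k+\Omega_{k+1})-\delta(H_{k+1}+H_{k+2})+o(T^{-1}). \tag{11}
$$

First, $H_k\succeq N_k/a$, so $\|V_k\|=\|H_k^{-1}B_k\|\le C\epsilon$. The matrix $Y_kK_2Y_k^\top$ therefore changes by $O(g\epsilon+\epsilon^2/n)=o(T^{-1})$ in one step. By (5), $N_{k+1}\succeq N_k-O(T^{-1})I\succeq(1-o(1))\nu I$. Repeating this argument bounds $N_{k+2}$ in the same way. Hence $H_k,H_{k+1},H_{k+2}$ are at least $(1-o(1))(\nu/a)I$, and $V_k,V_{k+1},V_{k+2}$ have norm at most $C\epsilon$.

The block $U_j^{\rm p}$ is square and satisfies $U_j^{\rm p}U_j^{{\rm p}\top}=I-V_jV_j^\top$. It is thus within $C\epsilon^2$ of an orthogonal matrix. Define:

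$$
\widetilde R_j=(U_j^{\rm p}K_1^{-1}U_j^{{\rm p}\top})^{-1}=R_j+O(T^{-1}),\qquad \widetilde H_j=a_j\widetilde R_j-H_j.
$$

Since $X_jK_1=H_jU_j^{\rm p}$:

$$
N_j=H_j\widetilde R_j^{-1}\widetilde H_j=a_j\widetilde H_j-\widetilde H_j\widetilde R_j^{-1}\widetilde H_j. \tag{12}
$$

The second expression gives $\widetilde H_j\succeq N_j/a_j$. Because $\ell\gg T^{-1}$, it follows that $H_{j+1}-\Omega_j=\widetilde H_j+O(T^{-1})\succ0$.

The eigenvalues of $H_{j+1}^{-1}\Omega_j=I+U_{j+1}U_j^\top$ therefore lie in $[0,1)$. The matrix $U_{j+1}U_j^\top$ is within $C\epsilon^2$ of an orthogonal matrix, so its eigenvalues have modulus at least $1-C\epsilon^2$. Together these facts give $\Omega_j\preceq C\epsilon^2H_{j+1}$. Since $H_j+H_{j+1}=a_jR_j+\Omega_j$, we obtain (9). Summing (5) over two steps gives (11).

Inverting the first expression in (12) gives $a_jN_j^{-1}=H_j^{-1}+\widetilde H_j^{-1}$. We have $H_{j+1}=\widetilde H_j+O(T^{-1})$ and $N_j=N_k+O(T^{-1})$. These errors change the inverses by $O(T^{-1}\ell^{-2})=o(\ell^{-1})$. Moreover, $B_j$ and $B_{j+1}$ equal $B_k+o(g)$. Substitution into $F_j=H_j^{-1}B_j+H_{j+1}^{-1}B_{j+1}$ proves (10).

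**A Lower Barrier.** We show that, for a small constant $c_1$, the inequality $\nu_k\ge c_1\nu_k^\circ$ implies $\nu_{k+2}\ge c_1\nu_{k+2}^\circ$. Apply the estimates with $\nu=c_1\nu_k^\circ$, so that $\epsilon^2=\delta/(c_1^2a)$.

Take a unit vector $v$, and let $v_0$ be its projection onto the eigenspaces of $N_k$ with eigenvalue at most $2\nu$. Then:

$$
v^\top N_kv\ge\nu+\nu\|v-v_0\|^2.
$$

If $\|v-v_0\|^2\ge(T\ell)^{-1/2}$, the surplus is much larger than $T^{-1}$. By (11), $v^\top N_{k+2}v\ge c_1\nu_{k+2}^\circ$.

Otherwise $v_0=v+o(1)$. Put $z=B_k^+N_kv_0/a$. Then $\|z\|\le C/\epsilon$, and (10) gives $F_jz=v+o(1)$ for both values of $j$.

By (9), some $j\in\{k,k+1\}$ has $v^\top H_{j+1}v\ge a\lambda_d/3$, while $H_{j+1}\preceq2a\lambda_1I$. So $v$ has squared mass at least $\lambda_d/(12\lambda_1)$ on eigenvalues of $H_{j+1}$ that are at least $a\lambda_d/6$. Hence $v^\top e^{-uH_{j+1}^{-1}}v\ge c$ for $0\le u\le a$. Keeping only the fluctuation block in (6) gives:

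$$
v^\top\Omega_jv\ge\int_0^a\big\|F_j^\top e^{-uH_{j+1}^{-1}}v\big\|^2du
\ge\frac1{\|z\|^2}\int_0^a\big(v^\top e^{-uH_{j+1}^{-1}}F_jz\big)^2du\ge ca\epsilon^2.
$$

By (11), $v^\top N_{k+2}v\ge\nu+a\delta(c/c_1^2-\lambda_1-o(1))$. For small $c_1$, this exceeds $c_1\nu_{k+2}^\circ$.

The barrier holds at $k_0$ and $k_0+1$, and hence at all later steps. In particular, $\|V_k\|\le C\sqrt{\delta_k/a_k}$ and $|\nu_{k+1}-\nu_k|=O(T^{-1})$ throughout.

**An Upper Barrier.** Suppose $\nu_k\ge C_1\nu_k^\circ$, and apply (9) and (11) with $\nu=C_1\nu_k^\circ$. For a large constant $C_1$:

$$
N_{k+2}\preceq N_k+a\delta\big(C/C_1^2-\lambda_d+o(1)\big)I\preceq N_k-\tfrac12\lambda_da\delta I.
$$

Thus $\nu_k$ decreases at a rate of order $T^{-1}$ whenever it exceeds $C_1\nu_k^\circ$. By (8), its value near $t'T$ can be made arbitrarily small by taking $t'$ close to $t_\star$. For each fixed $\xi>0$ with $t_\star+\xi<t$, it therefore falls below $C_1\nu_k^\circ$ before step $(t_\star+\xi)T$. Its increments are $o(\ell)$, and $\nu_k^\circ$ moves by $o(T^{-1})$ per step. Hence $\nu_k\le2C_1\nu_k^\circ$ from then on.

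**Summing the Motion.** The lower barrier gives $\|Y_{k+1}-Y_k\|_F\le C\sqrt{a_k\delta_k}$. For $k\ge(t_\star+\xi)T$, (10) and the upper barrier give:

$$
\|Y_k\|_{K_2}^2-\|Y_{k+2}\|_{K_2}^2=2a_k^2\operatorname{tr}(B_k^\top N_k^{-1}B_k)+o(gT^{-1/2})\ge cg\sqrt{a_k\delta_k}.
$$

The steps before $(t_\star-\xi)T$ move $Y$ by $o(s)$, and those within $\xi T$ of $t_\star T$ move it by $O(\xi s)$. Letting $\xi\to0$ shows that the displacement is at most $Cs\,\mathcal I(t)+o(s)$. For small $c_0$, the stopping condition is therefore never met.

At $k=\lfloor tT\rfloor$, the total decrease of $\|Y\|_{K_2}^2$ is at least $cgs\,\mathcal I(t)-o(gs)$. We also have $cgs\le\|Y_0\|_{K_2}^2\le Cgs$ and:

$$
\frac{\|Y_0\|_{K_2}^2-\|Y_k\|_{K_2}^2}{2\|Y_0\|_{K_2}^2}\le\mathrm{mem}(k)\le\frac{\|Y_k-Y_0\|_{K_2}}{\|Y_0\|_{K_2}}.
$$

This proves the two-sided bound.

**The Exact Constant.** For a single channel, fix $\theta\in(\mathcal I(t),1)$ and stop instead when $|Y_k|<(1-\theta)s$. All preceding estimates hold, with constants that also depend on $\theta$.

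Since $U_{j+1}U_j^\top$ is close to $-1$, the scalars $U_j^{\rm p}$ and $U_{j+1}^{\rm p}$ have opposite signs. Equation (6) becomes $\Omega_j=\frac12H_{j+1}(F_j^2+O(T^{-2}))$. Equations (9)–(11) now give:

$$
\nu_{k+2}-\nu_k=\lambda_1a_k\delta_k\Big(\frac{\widehat\nu_k^{\,2}}{\nu_k^2}-1+o(1)\Big),\qquad
\widehat\nu_k=|B_k|\,a_k\sqrt{\frac{a_k}{2\delta_k}}.
$$

The relative change of $B_k$ in one step is $O(T^{-1/2}/s)=O(T^{-1})$, so $\widehat\nu_k$ moves by $o(T^{-1})$ per step. Outside $[(1-\xi)\widehat\nu_k,(1+\xi)\widehat\nu_k]$, the margin moves toward this interval at a rate of order $T^{-1}$, in increments of size $o(\widehat\nu_k)$. It starts within $O(\ell)$ of the interval at $(t_\star+\xi)T$ and reaches it in $O(\ell T)=o(T)$ further steps.

Consequently $\nu_k/\widehat\nu_k\to1$, uniformly for $k/T$ in compact subsets of $(t_\star,t]$. By (10), each pair of steps there reduces $|Y_k|$ by $(1+o(1))\sqrt{2a_k\delta_k}$. The sum is $s\,\mathcal I(t)+o(s)<\theta s$, so the stopping condition is not met. Since $\mathrm{mem}(k)=1-|Y_k|/s$, the limit follows. In this range $\mathrm{mem}(k)$ is increasing, which also gives the crossing time in Section 4.3. ∎

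## D Mixed steps

**Proof of Proposition 3.** Use $X_k,Y_k,B_k,V_k$ and $g=s/n$ as in Appendix C. After the gate, $b_k\in[b_0,\gamma]$, where $b_0=\gamma(1-\bar\alpha)>0$.

**Contraction to a Symmetric Cycle.** In the variable $Z=X/a$, a population step is $\Phi_b(Z)=Z(I-bK_1)-\mathrm{polar}(ZK_1)$. Define:

$$
Q_b=(2I-bK_1)^{-1},\qquad \|Z\|_b^2=\operatorname{tr}(ZK_1Q_b^{-1}Z^\top),\qquad \rho_b(Z)=\min_{O^\top O=I}\|Z-OQ_b\|_b.
$$

We have $\|Z-OQ_b\|_b^2=\|Z\|_b^2-2\operatorname{tr}(ZK_1O^\top)+\operatorname{tr}(K_1Q_b)$. For invertible $Z$, the minimizer is therefore $O=\mathrm{polar}(ZK_1)$. With this choice, $\Phi_b(Z)+OQ_b=(Z-OQ_b)(I-bK_1)$. Hence:

$$
\rho_b(\Phi_b(Z))\le(1-b_0\lambda_d)\,\rho_b(Z). \tag{13}
$$

At $Z=OQ_b$ we have $H=aOK_1Q_bO^\top$, so $aH^{-1}+bI=2OK_1^{-1}O^\top$, as stated in Section 4.2.

Choose $\rho_0>0$ so that $\rho_b(Z)\le\rho_0$ implies $\sigma_{\min}(Z)\ge1/4$ for every $b\in[b_0,\gamma]$. The true iteration replaces the polar factor in $\Phi_b$ by $(ZK_1^2Z^\top+BB^\top/a^2)^{-1/2}ZK_1$. On a compact set of invertible matrices, this is an error of $O(\|B\|^2/a^2)$.

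We claim that for some $\varepsilon>0$, the matrices $Z_k=X_k/a_k$ stay in a fixed compact set of invertible matrices as long as $\|B_k\|\le\varepsilon a_k$.

**Slowly Varying Schedules.** By regularity and (13), the population iteration reaches $\rho_{b_0}\le\rho_0/2$ at a fixed step. The true iteration converges to it on this finite interval, so it has $\rho\le\rho_0$ there for large $n$. A relative change $\xi$ in $\alpha_k$ changes $\rho_{b_k}(Z_k)$ by $O(\xi)$. For small $\varepsilon$ and large $n$, the contraction (13) absorbs both errors and preserves $\rho\le\rho_0$.

**Block Schedules.** Suppose first that $B=0$ and that a block ends exactly at $Z=OQ_b$. Let the next block have gain $b'\ge b$ and a polar step smaller by a factor in $[1,2]$. Work in an eigenbasis of $K_1$ and put $q_i=1/(2-b'\lambda_i)$.

The new block starts at $O\operatorname{diag}(z_i)$ with $1/2\le z_i\le2q_i$. While all $z_i>0$, a step replaces $O$ by $-O$ and $z_i-q_i$ by $-(1-b'\lambda_i)(z_i-q_i)$. Thus $z_i\ge b_0\lambda_d/2$ throughout, and $\rho\le\rho_0/2$ after a bounded number $h_1$ of steps.

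These reference orbits form a compact family of invertible matrices. By uniform continuity, there is $\rho_1\in(0,\rho_0]$ with the following property for small $\varepsilon$. If a true block ends with $\rho\le\rho_1$, the next block stays uniformly invertible for $h_1$ steps and then has $\rho\le\rho_0$.

After decreasing $\varepsilon$ if necessary, (13) restores $\rho\le\rho_1$ in a bounded number of further steps and preserves it. Choose $h_0$ larger than this total, and larger than the time the population iteration needs to reach $\rho\le\rho_1/2$. Induction over blocks proves the claim.

**The Fluctuation.** Suppose $\|Y_j\|_F\le2\|Y_0\|_F$ for all $j\le k$, so that $\|B_j\|_F\le C_0g$.

If $a_k\ge C_0g/\varepsilon$, the same holds at all earlier steps, and the claim gives $H_k\succeq ca_kI$. Hence $a_k\|V_k\|_F\le Cg$. If $a_k<C_0g/\varepsilon$, including $a_k=0$, this bound follows from $\|V_k\|_F\le\sqrt d$. In both cases $\|Y_{k+1}-Y_k\|_F\le Cg$.

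Moreover, $Y_{k+1}=Y_k(I-b_kK_2)-a_kH_k^+Y_kK_2$. The two matrices being subtracted have a nonnegative Frobenius inner product. For $k\ge k_s$, it follows that:

$$
\|Y_{k+1}\|_F^2\le(1-b_0c_-/n)\|Y_k\|_F^2+Cg^2.
$$

Since $ng^2=s^2/n=o(s^2)$, the supposition persists for all $k$. The step bound gives $|\mathrm{mem}(k)|\le Ckg/s=Ck/n$. The last display gives:

$$
1-\mathrm{mem}(k)\le\frac{\|Y_k\|_{K_2}}{\|Y_0\|_{K_2}}\le Ce^{-ck/n}+o(1).
$$

Together these bounds prove $\tau_\theta=\Theta(n)$. ∎
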